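# The minimax exponent for the direction in single-index tail regression with a rough link

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the direction $\theta$ when a conditional tail index depends on the covariates only through $\theta^Tx$. With $m$ observations and second-order parameter $\beta$, the available rates are no better than the Hall–Welsh rate $m^{-\beta/(2\beta+1)}$. Suppose that the link, the covariate density and the slowly varying part of the tail all have Hölder smoothness $s>1$ in the covariates, with $s$ not an integer. Suppose also that the link is no smoother, in the sense of a lower bound on its modulus of smoothness. We prove that the minimax rate for $\theta$ is then $m^{-r}$ up to logarithmic factors, where

$$r=\max\left\{\frac{\beta}{2\beta+1},\ \frac{3\beta+1}{(2\beta+1)(2s+1)},\ \frac{2}{4s+1}\right\}.$$

For $\beta<1/(2s-2)$, the direction can thus be estimated polynomially faster than the tail index itself. The exponent $2/(4s+1)$ is attained with one constant threshold that does not grow with $m$. This needs no second-order rate, provided that the bias at this threshold has a small Hölder seminorm. The Hall–Welsh lower bound returns if the link has one more derivative, or the slowly varying part one fewer. The estimators use the constants that define the class.

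**Key words:** Extreme events; Minimax lower bound; Single-index model; Self-similar function; Threshold bias.

**Short title:** Tail regression with a rough link

## 1 Introduction

Regression models for extremes describe how the tail index $\gamma(x)$ of a response $Z$ varies with covariates $X\in\mathbb R^d$. Hambuckers, Heuchenne and Lopez (2016) assume that $\gamma(x)$ is an unknown function of $\theta^Tx$, while the scale and the slowly varying part of the tail may depend on all of $x$. They fit a Generalized Pareto distribution to the $n$ exceedances found among $m$ observations, and obtain an $n^{1/2}$-consistent estimator of $\theta$.

At a finite threshold, their criterion targets a direction other than $\theta$. Their Assumption 15 makes this error negligible by raising the threshold. If the second-order term at exceedance probability $p$ has size $p^\beta$, the assumption forces $n=o(m^{2\beta/(2\beta+1)})$. The resulting rate is slower than $m^{-\beta/(2\beta+1)}$, the optimal rate for a tail index without covariates (Hall and Welsh, 1984; Drees, 1998). Yoshida (2022, Theorem 4) reaches the Hall–Welsh rate for $\theta$ with penalized splines, and we know of no faster published rate in this model. Related work includes the parametric model of Wang and Tsai (2009) and the multiple-index model of Gardes and Podgorny (2025). When $\beta$ is small, the Hall–Welsh rate is very slow.

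We ask whether the direction has to share this limitation. Hambuckers et al. assume that both the link and the nuisance functions are smooth in $x$, and use this to control their nonparametric estimators. Smoothness has a second consequence: *a small rotation of a ridge function need not be small in the Hölder norm.* A bias that is small in this norm cannot imitate the rotation of the fine-scale oscillations of the link. If such oscillations are present, they reveal $\theta$ at thresholds where $\gamma$ is still badly biased.

We determine the size of this gain up to logarithms, for links whose smoothness is exactly that of the nuisance functions. There are three regimes. For large $\beta$, the Hall–Welsh exponent is optimal. For small $\beta$, a fixed threshold is enough. In between, the optimal exponent is attained by learning the oscillations above a fixed threshold and measuring their tilt far in the tail.

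Several ingredients come from other problems. Our roughness condition is a form of the self-similarity used for adaptive confidence sets by Picard and Tribouley (2000), Giné and Nickl (2010) and Nickl and Szabó (2016). Separating a signal from a confounder by its spatial scale is discussed by Paciorek (2010), although here the two have the same order of smoothness. The first estimator combines ridgelet filters (Candès, 1999) with a quadratic statistic at the resolution familiar from nonparametric testing (Ingster and Suslina, 2003). The second partials out the index as in Robinson (1988). The lower bound applies the Hall–Welsh perturbation at a different tail level for each spatial scale, and compares two mixtures in the spirit of Robins et al. (2009).

Section 2 describes the model and the estimators. Section 3 states the upper and lower bounds, and Section 4 lists open points. The proofs are in the Appendix.

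## 2 Single-index tail model with a rough link

We introduce the model in Section 2.1 and the class of links in Section 2.2. Sections 2.3 and 2.4 define the two estimators.

### 2.1 Model and notation

We observe $m$ independent copies of $(X,Z)$. Here $Z>0$, and $X$ has an unknown density $f$ on the unit ball $\mathbb B\subset\mathbb R^d$, $d\ge2$. Put $Y=\log Z$ and $L=\log m$. We work with the reciprocal of the tail index,

$$\alpha(x)=1/\gamma(x)=g(\theta^Tx),\qquad |\theta|=1 .$$

The sign of $\theta$ is not identified, so the loss is $\operatorname{dist}(\vartheta,\theta)=\min(|\vartheta-\theta|,|\vartheta+\theta|)$.

Fix a non-integer $s>1$, and let $R=\lfloor s\rfloor+1$. For non-integer $t>0$, let $[F]_t$ be the Hölder constant of order $t-\lfloor t\rfloor$ of the derivatives of $F$ of order $\lfloor t\rfloor$. The norm $\|F\|_t$ adds the supremum norms of the derivatives of order at most $\lfloor t\rfloor$. Norms are taken over $\mathbb R$ for links and over $\mathbb B$ for functions of $x$. We also fix $M\ge2+|\log\operatorname{vol}(\mathbb B)|$.

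For a constant threshold $u=e^y$, let $O=\mathbf 1_{Y>y}$, $T=(Y-y)_+$, and

$$\nu_y(x)=f(x)E[O|X=x],\qquad \mu_y(x)=f(x)E[T|X=x],\qquad \alpha_y=\nu_y/\mu_y .$$

Thus $1/\alpha_y(x)$ is the mean log-excess, and $\alpha_y-\alpha$ is the bias due to the threshold. This bias need not have a single-index form.

### 2.2 The class of links

Define the central difference and the modulus of smoothness by

$$\Delta_vg(t)=\sum_{j=0}^R(-1)^j\binom Rj g\big(t+(j-R/2)v\big),\qquad \omega(g,w)=\sup_{0<v\le w}\|\Delta_vg\|_{L^2[-1/4,1/4]} .$$

If $\|g\|_s<\infty$, then $\omega(g,w)=O(w^s)$. We call $g$ *rough* if this order is exact, that is, if for some $\kappa>0$,

$$\omega(g,w)\ge\kappa w^s\qquad\text{for all }0<w\le1. \tag{2.1}$$

An arbitrarily small random perturbation makes any link rough. Let $\varphi_0\ne0$ be a $C^\infty$ function supported in $(0,1/(R+1))$, let $w_l=2^{-l}$, and let the $\xi_{lk}$ be independent uniform signs. Put

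$$\varphi_{lk}(t)=w_l^s\varphi_0(t/w_l-k),\qquad G_l=\sum_{k\in\mathbb Z}\xi_{lk}\varphi_{lk},\qquad G=\sum_{l\ge1}G_l . \tag{2.2}$$

**Proposition 2.1** *The series $G$ and its partial sums are bounded in $\|\cdot\|_s$, uniformly over the signs. For every $g_0$ with $\|g_0\|_s<\infty$, the link $g_0+G$ is almost surely rough. With probability at least $0.95$, it satisfies (2.1) with a constant $\kappa_0>0$ that depends only on $s$ and $\varphi_0$.*

### 2.3 Estimation with a fixed threshold

Let $\phi$ be even, $C^\infty$ and compactly supported, with integral one and vanishing moments of orders $1,\dots,2R+1$. Write $\phi_b=b^{-1}\phi(\cdot/b)$. For a constant $\Lambda$ chosen in Lemma 5.1, set

$$\psi=\phi_{1/\Lambda}-\phi_\Lambda,\qquad \tilde\psi(v)=-\int_{-\infty}^v\psi .$$

Let $I=[-1/3,1/3]$, and let $\mathcal N$ be a $1/m$-net of the unit sphere with $O(m^{d-1})$ points. For a candidate direction $\vartheta$, write $X^\perp=X-(\vartheta^TX)\vartheta$. Let $\chi$ be a fixed smooth radial probability density on $\vartheta^\perp\simeq\mathbb R^{d-1}$, supported in $\{|z|\le1/2\}$.

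Split the sample into five blocks of size $\lfloor m/5\rfloor$, with empirical means $\mathbb E_0,\dots,\mathbb E_4$. On block 0, compute kernel estimators $\tilde\nu,\tilde\mu$ of $\nu_y,\mu_y$, using a smooth compactly supported kernel and bandwidth $1/L$. Put $\tilde\alpha=\tilde\nu/\tilde\mu$. For $j=1,2$ and $\tau\in I$, define

$$\hat A^{(j)}_{w,\vartheta}(\tau)=\mathbb E_j\left[\frac1w\psi\left(\frac{\vartheta^TX-\tau}w\right)\chi(X^\perp)\frac{O-\tilde\alpha(X)T}{\tilde\mu(X)}\right].$$

The first estimator selects the direction with the strongest fine-scale oscillations:

$$\hat\theta_1=\arg\max_{\vartheta\in\mathcal N}\int_I\hat A^{(1)}_{\underline w,\vartheta}\hat A^{(2)}_{\underline w,\vartheta},\qquad \underline w=L^Km^{-2/(4s+1)} .$$

Here $K$ is a sufficiently large constant. If a pilot denominator vanishes, the estimators are defined arbitrarily.

### 2.4 Refinement with a second threshold

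Choose

$$w\in\{L^Km^{-1/(2s+1)},\,L^{-K}\},\qquad p=(mw^{2s})^{-1/(2\beta+1)}, \tag{2.3}$$

where $\beta$ is the second-order parameter of Assumption 3 below. Compute $\alpha^*$ in the same way as $\tilde\alpha$, but at the level $y^*=(4M/\beta)\log L$ and with bandwidth $L^{-K_1}$, for a large constant $K_1$.

Let $k_0$ be a smooth probability density supported in $[0,1]$. The variables

$$k(y,x)=k_0\big(\alpha^*(x)y-\log(1/p)\big),\qquad O^*=\frac{k(Y,X)}p,\qquad T^*=\frac1p\int_{-\infty}^Yk(y,X)\,dy$$

are smoothed versions of $O$ and $T$ at an exceedance probability of order $p$. With $b=(mp)^{-1/2}$, put

$$\big(\hat n_0(t),\hat n_1(t)\big)=\mathbb E_3\left[\frac{\mathbf 1_{|\vartheta^TX-t|\le b}}{2b}\chi(X^\perp)T^*\,(1,X^\perp)\right],$$

$$h(t)=\int_I\hat A^{(1)}_{w,\vartheta}(\tau)\frac1w\tilde\psi\left(\frac{t-\tau}w\right)d\tau ,$$

$$\hat U(\vartheta)=\mathbb E_4\Big[h(\vartheta^TX)\chi(X^\perp)O^*\big\{\hat n_0(\vartheta^TX)X^\perp-\hat n_1(\vartheta^TX)\big\}\Big].$$

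The estimator $\hat\theta_2$ minimizes $|\hat U(\vartheta)|$ over those $\vartheta\in\mathcal N$ with $|\vartheta-\hat\theta_1|\le L\underline w$.

## 3 Asymptotic properties

Section 3.1 treats $\hat\theta_1$ without a second-order condition. Section 3.2 gives the minimax exponent under such a condition, and Section 3.3 shows which assumptions the gain depends on.

### 3.1 Convergence at a fixed threshold

**Assumption 1** *The link satisfies $g\ge1/M$, $\|g\|_s\le M$ and (2.1), for a given $\kappa>0$.*

**Assumption 2** *For a given level $y$, the quantities $\|\nu_y\|_s$, $\|\mu_y\|_s$, $\|1/\mu_y\|_\infty$ and $E[e^{T/M'}]$ are at most $M'$, and $[\alpha_y-\alpha]_s\le c_*$.*

**Theorem 3.1** *There is $c_*=c_*(s,d,M,\kappa)>0$ with the following property. For every fixed $y$ and $M'$, and $K$ large enough, there is $C$ such that*

$$\sup\mathbb P\left(\operatorname{dist}(\hat\theta_1,\theta)>L^Cm^{-2/(4s+1)}\right)\to0,$$

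*where the supremum is over all distributions satisfying Assumptions 1 and 2.*

The proof is in Section 5.2. The bias at the chosen threshold does not tend to zero, yet $\theta$ is recovered at a polynomial rate.

Assumption 2 covers tails that approach the Pareto form arbitrarily slowly. Suppose that, for $y\ge y_0$, the Karamata representation

$$\mathbb P(Y>y|X=x)=D(x)\exp\Big(-\alpha(x)y-\int_{y_0}^y\varrho(v,x)\,dv\Big)$$

holds, where $\|\log f\|_s$ and $\|\log D\|_s$ are finite and $\|\varrho(v,\cdot)\|_s$ is bounded and tends to zero. Then

$$1/\alpha_y=\int_0^\infty\exp\Big(-\alpha v-\int_y^{y+v}\varrho\Big)dv .$$

For large $y$, the integrand has norm at most $C(1+v)^Re^{-v/(2M)}$, by (5.1) below. Dominated convergence gives $\|\alpha_y-\alpha\|_s\to0$. Hence Assumption 2 holds at every sufficiently high fixed threshold, for some $M'$. An example is the slowly varying factor $(\log z)^{a(x)}$ with $\|a\|_s<\infty$.

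### 3.2 The minimax exponent

The next assumption is the class of Hall (1982), with coefficients as smooth as the link.

**Assumption 3** *For a given $\beta>0$ and all $y\ge0$,*

$$\mathbb P(Y>y|X=x)=D(x)e^{-\alpha(x)y}\big\{1+e^{-\beta\alpha(x)y}B(y,x)\big\}, \tag{3.1}$$

*where $\|\log f\|_s$, $\|\log D\|_s$ and $\sup_y\|B(y,\cdot)\|_s$ are at most $M$.*

In the notation of Hambuckers et al., this corresponds to $\rho(x)=-\beta/\gamma(x)$. If $\|\log\sigma\|_s<\infty$ and $M$ is large, it covers the Burr tail $\{1+(z/\sigma(x))^{\beta\alpha(x)}\}^{-1/\beta}$. It also covers the Generalized Pareto distribution with scale $\sigma(x)$ and $\inf\gamma>\beta$.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1 and 3, and let

$$r=\begin{cases}\dfrac2{4s+1},&0<\beta\le\dfrac1{4s-1},\\[2mm] \dfrac{3\beta+1}{(2\beta+1)(2s+1)},&\dfrac1{4s-1}\le\beta\le\dfrac1{2s-2},\\[2mm] \dfrac\beta{2\beta+1},&\beta\ge\dfrac1{2s-2}.\end{cases}$$

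In each case, $r$ is the largest of the three expressions.

**Theorem 3.2** *Let $d\ge2$, let $s>1$ be a non-integer, and let $\beta>0$. There is a constant $C$ for which the following hold.*

*i) One of the estimators of Section 2, tuned with $s,d,\beta,M,\kappa$, satisfies*

$$\sup_{\mathcal P}\mathbb P\big(\operatorname{dist}(\hat\theta,\theta)>L^Cm^{-r}\big)\to0 .$$

*ii) If $\kappa$ is at most a positive constant $\kappa_0(s)$, then*

$$\liminf_{m\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P}\mathbb P\big(\operatorname{dist}(\hat\theta,\theta)>L^{-C}m^{-r}\big)\ge0.4,$$

*where the infimum is over all estimators. This remains true when $f$ is known to be uniform.*

The proofs are in Sections 5.3 and 5.6. The exponent does not depend on $d$. For $s=3/2$ and $\beta=1/4$, it is $7/24$, against the Hall–Welsh exponent $1/6$. For $s=5/2$ and $\beta=1/10$, it is $2/11$, against $1/12$.

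### 3.3 Where the Hall–Welsh bound remains

**Proposition 3.3** *In each problem below, for some $C$ and all large $m$, every estimator has error at least $L^{-C}m^{-\beta/(2\beta+1)}$ with probability at least $0.4$ under some admissible distribution.*

*i) Estimating $\gamma(0)$ over $\mathcal P$, with $\kappa\le\kappa_0(s)$, even if $\theta$ is known.*

*ii) Estimating $\theta$ under Assumption 3, for any known link with $g\ge1/M$ and $\|g\|_{s+1}<\infty$.*

*iii) Estimating $\theta$ for any known link satisfying Assumption 1, when Assumption 3 bounds $\log D$ and $B(y,\cdot)$ only in $\|\cdot\|_{s-1}$.*

By i), the direction is strictly easier to estimate than the tail index when $\beta<1/(2s-2)$. By ii), there is no polynomial gain for infinitely smooth links, such as those simulated by Hambuckers et al. By iii), roughness does not help without enough smoothness of the nuisance functions.

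## 4 Conclusion

In a single-index tail model, the threshold bias need not limit the estimation of the direction as it limits that of the tail index. When the link is rough and the rest of the model is equally smooth, the Hall–Welsh exponent can be improved exactly when $\beta<1/(2s-2)$. The optimal exponent never falls below $2/(4s+1)$.

We have not determined the logarithmic factors, nor treated nuisance smoothness strictly between $s-1$ and $s$. The estimators search over a net and depend on the constants of the class. Adaptive and computationally practical versions remain to be found.

## 5 Appendix

Constants $c,C>0$ may change from line to line. Except in the final rates, they do not depend on $K$. All bounds hold for large $m$, uniformly over the class considered. For $t\in\{s-1,s\}$ we use the standard inequalities

$$\|F_1F_2\|_t\le C\|F_1\|_t\|F_2\|_t,\qquad \|\Phi\circ F\|_t\le C(1+\|F\|_t)^R\max_{j\le R}\sup_{\operatorname{range}F}|\Phi^{(j)}| . \tag{5.1}$$

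### 5.1 Properties of the filters

Write $\Psi_wF(\tau)=\int\psi(v)F(\tau+wv)\,dv$, and define $\tilde\Psi_w$ in the same way from $\tilde\psi$. Both filters annihilate polynomials of degree at most $2R$, and $\tilde\Psi_wF'=w^{-1}\Psi_wF$. Taylor's formula gives, for either filter,

$$|\Psi_wF|\le C[F]_tw^t\quad(t=s-1,s,s+1),\qquad |\Psi_wF|\le C\|F^{(R)}\|_\infty w^R, \tag{5.2}$$

$$\Psi_w(F_1F_2)=F_1\Psi_wF_2+F_2\Psi_wF_1+O(w^{s+1}\|F_1\|_s\|F_2\|_s), \tag{5.3}$$

$$\Psi_w(F_1F_2)=F_1\Psi_wF_2+O(w^s\|F_1\|_s\|F_2\|_{s-1}). \tag{5.4}$$

For (5.3), replace both factors of $(F_1-F_1(\tau))(F_2-F_2(\tau))$ by their Taylor polynomials at $\tau$. Each factor is $O(w)$, each remainder is $O(w^s)$, and the product of the polynomials is annihilated. For (5.4), do the same with $(F_1-F_1(\tau))F_2$.

Given $\vartheta$, write $\theta=q\vartheta+\eta$ with $\eta\perp\vartheta$. Assumption 1 is invariant under $(\theta,g)\mapsto(-\theta,g(-\,\cdot))$, so we may take $q\ge0$. Then $1-q\le|\eta|^2$ and $|\eta|\le\operatorname{dist}(\vartheta,\theta)\le\sqrt2|\eta|$. Put $a_w=\Psi_wg$ and

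$$A_{w,\vartheta}(\tau)=\iint\psi(v)\chi(z)\,\alpha\big((\tau+wv)\vartheta+z\big)\,dv\,dz=\int\chi(z)\,a_{qw}(q\tau+\eta^Tz)\,dz .$$

**Lemma 5.1** *Under Assumption 1, $\Lambda$ can be chosen so that, for all small $w$,*

$$\|a_w\|_\infty\le Cw^s,\qquad \|a_w\|_{L^2(I)}\ge cw^s, \tag{5.5}$$

$$|a_{qw}(q\tau+\eta^Tz)-a_w(\tau)|\le Cw^{s-1}|\eta|\qquad(\tau\in I,\ |z|\le1), \tag{5.6}$$

$$|A_{w,\vartheta}(\tau)|\le Cw^{s+1}/|\eta| . \tag{5.7}$$

*The constants depend only on $s,d,M,\kappa$.*

**Proof.** The first bound follows from (5.2). Let $g_b=\phi_b*g$, so that $\|g-g_b\|_\infty\le Cb^s$ and $\|g_b^{(R)}\|_\infty\le Cb^{s-R}$. Apply $\Delta_v$, with $v\le w$, to the identity $g=a_w+(g-g_{w/\Lambda})+g_{\Lambda w}$. For $Rw\le1/6$, this gives

$$\kappa w^s\le2^R\|a_w\|_{L^2(I)}+C(\Lambda^{-s}+\Lambda^{s-R})w^s,$$

with $C$ independent of $\Lambda$. A large $\Lambda$ yields (5.5).

The partial derivatives of $(t,b)\mapsto a_b(t)$ are $\int\psi(v)g'(t+bv)\,dv$ and $\int v\psi(v)g'(t+bv)\,dv$. Both are $O(b^{s-1})$, which proves (5.6).

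Finally, let $g_-$ be a primitive of $g$. Then $g(t+\eta^Tz)=|\eta|^{-2}\eta^T\nabla_z\,g_-(t+\eta^Tz)$. Integrating by parts in $z$ and using $|\Psi_{qw}g_-|\le Cw^{s+1}$ gives (5.7). ∎

### 5.2 Proof of Theorem 3.1

Call an event *very likely* if its complement has probability $O(m^{-j})$ for every $j$. An intersection of polynomially many such events is very likely, since our bounds are uniform. By Bernstein's inequality, if $|V|\le b_1$ and $E[V^2]\le b_2^2$, it is very likely that

$$|\mathbb E_jV-E[V]|\le L^2\big(b_2m^{-1/2}+b_1m^{-1}\big). \tag{5.8}$$

We may truncate $T$ at $L^2$. This very likely changes no observation, and it changes the expectations below by less than any power of $1/m$. Suprema over $x$ or $\tau$ reduce to grids of polynomial size, because the statistics have polynomially bounded Lipschitz constants.

In Sections 5.2 and 5.3, norms involving pilot estimators are taken over $\{|x|\le3/4\}$. This set contains every point at which they are used.

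By (5.8) and the Lipschitz continuity of $\nu_y$ and $\mu_y$, it is very likely that

$$\|\tilde\mu-\mu_y\|_\infty+\|\tilde\alpha-\alpha_y\|_\infty\le C/L,$$

and that the derivatives of $\tilde\alpha$ and $1/\tilde\mu$ up to order $R$ are bounded by $L^C$. We condition on such a block 0. Let $\bar A_{w,\vartheta}$ be the conditional mean of $\hat A^{(j)}_{w,\vartheta}$.

**Lemma 5.2** *Let $K$ be large and $\underline w\le w\le L^{-K}$. Uniformly in $\vartheta\in\mathcal N$ and $\tau\in I$,*

$$|\bar A_{w,\vartheta}-A_{w,\vartheta}|\le\big(C_1[\alpha_y-\alpha]_s+o(1)\big)w^s,$$

*where $C_1$ depends only on $s,d,M,\kappa$. Moreover, it is very likely that $|\hat A^{(j)}_{w,\vartheta}-\bar A_{w,\vartheta}|\le L^C(mw)^{-1/2}$ for all such $\vartheta$ and $\tau$.*

**Proof.** The function $\bar A_{w,\vartheta}$ is obtained from the definition of $A_{w,\vartheta}$ by replacing $\alpha$ with $F_1F_2$, where

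$$F_1=\mu_y/\tilde\mu=1+o(1),\qquad F_2=\alpha_y-\tilde\alpha=o(1).$$

Apply $\Psi_w$ along the lines $t\mapsto t\vartheta+z$. For large $K$, we have $L^Cw^R+L^Cw^{s+1}=o(w^s)$. Hence (5.2) and (5.3) give $\Psi_wF_1=O(w^s)$ and $\Psi_wF_2=\Psi_w\alpha_y+o(w^s)$. A further use of (5.3) gives

$$\Psi_w(F_1F_2)=\Psi_w\alpha+\Psi_w(\alpha_y-\alpha)+o(w^s).$$

The first claim now follows from (5.2). The second is (5.8) with $b_1\le L^C/w$ and $b_2^2\le L^C/w$. ∎

Take $w=\underline w$ and drop the subscripts. For a bounded function $F$ independent of block $j$, the integral $\int_IF\hat A^{(j)}$ is an average of variables bounded by $L^C\|F\|_\infty$. Apply (5.8) with $(j,F)=(2,\hat A^{(1)})$ and with $(j,F)=(1,\bar A)$. It is very likely that, for all $\vartheta\in\mathcal N$,

$$\Big|\int_I\hat A^{(1)}\hat A^{(2)}-\int_I\bar A^2\Big|\le L^Cm^{-1/2}\big\{w^s+(mw)^{-1/2}\big\}.$$

For large $K$, the right-hand side is $o(w^{2s})$.

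At the net point nearest to $\theta$, (5.5) and (5.6) give $\|\bar A\|_{L^2(I)}\ge(c-C_1c_*-o(1))w^s$. At any point with $|\eta|\ge C_2w$, (5.7) gives $\|\bar A\|_{L^2(I)}\le(C/C_2+C_1c_*+o(1))w^s$. Take $c_*=c/(4C_1)$ and $C_2$ large. The maximizer then has $|\eta|<C_2w$. Hence $\operatorname{dist}(\hat\theta_1,\theta)\le C\underline w$ is very likely. ∎

### 5.3 Proof of Theorem 3.2 i)

*Choice of the thresholds.* Under Assumption 3,

$$\alpha_y=\alpha\,\frac{1+e^{-\beta\alpha y}B(y,\cdot)}{1+\alpha\int_0^\infty e^{-\alpha v-\beta\alpha(y+v)}B(y+v,\cdot)\,dv}.$$

By (5.1), $\|\alpha_y-\alpha\|_s\le Ce^{-\beta y/(2M)}$ for large $y$. So Assumption 2 holds throughout $\mathcal P$ at a fixed level $y$, with $c_*$ as small as we wish. Theorem 3.1 gives the exponent $2/(4s+1)$.

At the level $y^*$, we have $\|\alpha_{y^*}-\alpha\|_\infty\le CL^{-2}$ and $\mu_{y^*}\ge L^{-C}$, and the Lipschitz constants of $\nu_{y^*}$ and $\mu_{y^*}$ are bounded. For a large fixed $K_1$, it is therefore very likely that $\|\alpha^*-\alpha\|_\infty\le1/L$ and that the derivatives of $\alpha^*$ up to order $R$ are at most $L^C$. We condition on this event too.

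*Moments in the tail.* Let $S(y|x)$ denote (3.1). Then

$$E[T^*|x]=p^{-1}\int kS\,dy,\qquad E[O^*|x]=p^{-1}\int(\partial_yk)S\,dy.$$

Define $W=fE[T^*|x]$ and $J=fE[O^*|x]-\alpha W$. Since $\int(\partial_yk-\alpha k)e^{-\alpha y}dy=0$,

$$J=\frac{fD}p\int(\partial_yk-\alpha k)e^{-(1+\beta)\alpha y}B(y,\cdot)\,dy .$$

Only $0\le y\le CL$ contributes to these integrals. With $v=\alpha^*y-\log(1/p)$, we have $e^{-\alpha y}=p\,e^{-v}e^{(\alpha^*-\alpha)y}$, and the last exponent is bounded. Inequalities (5.1) now give

$$c\le W\le C,\qquad \|W\|_s\le L^C,\qquad \|J\|_s\le L^Cp^\beta . \tag{5.9}$$

The bounds on $W$ do not depend on the fixed level used in the first stage. Also, $O^*$ and $T^*$ are at most $C/p$, and they vanish outside an event of conditional probability at most $Cp$.

*The population criterion.* Write $x=t\vartheta+z$, and set

$$(n_0,n_1)(t)=\int\chi W\,(1,z)\,dz,\qquad (o_0,o_1)(t)=\int\chi\,(\alpha W+J)\,(1,z)\,dz,$$

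$$\Gamma=n_0o_1-n_1o_0,\qquad Q(t,z)=\chi W\,(n_0z-n_1),\qquad \Sigma(t)=\int Q(t,z)z^Tdz .$$

Then $\int Q\,dz=0$. The matrix $\Sigma$ is $n_0^2$ times the covariance of $z$ under the density $\chi W/n_0$, so its eigenvalues on $\vartheta^\perp$ lie in $[c,C]$. Subtracting $g(qt)\int Q\,dz=0$ gives

$$\Gamma(t)=\int\!\!\int_0^1Q(t,z)(z^T\eta)\,g'(qt+v\eta^Tz)\,dv\,dz+\Gamma_J(t),\qquad \|\Gamma_J\|_s\le L^Cp^\beta .$$

On the very likely event of Section 5.2, every candidate has $|\eta|\le2L\underline w=o(w)$. The filter $\tilde\Psi_w$ maps $t\mapsto g'(qt+v\eta^Tz)$ to $(qw)^{-1}a_{qw}(q\tau+v\eta^Tz)$. Therefore (5.4) and (5.6) yield

$$\tilde\Psi_w\Gamma(\tau)=w^{-1}a_w(\tau)\Sigma(\tau)\eta+O\Big(|\eta|w^{s-1}\big(|\eta|/w+L^Cw\big)\Big)+O(L^Cp^\beta w^s).$$

For large $K$, both choices in (2.3) satisfy $L^Cw=o(1)$ and $L^C(mw)^{-1/2}=o(w^s)$. By Lemma 5.2 and (5.6), it is very likely that

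$$|\hat A^{(1)}_{w,\vartheta}-a_w|\le(C_1c_*+o(1))w^s\quad\text{on }I,$$

and hence that $\|h\|_\infty\le Cw^s$. Put $U(\vartheta)=\int h\Gamma=\int_I\hat A^{(1)}_{w,\vartheta}\,\tilde\Psi_w\Gamma$. We obtain

$$\Big|U(\vartheta)-w^{-1}\Big(\int_Ia_w^2\Sigma\Big)\eta\Big|\le(Cc_*+o(1))w^{2s-1}|\eta|+L^Cp^\beta w^{2s}.$$

Choose the fixed level so that $c_*$ is small enough. Then (5.5) gives

$$cw^{2s-1}|\eta|-L^Cp^\beta w^{2s}\le|U(\vartheta)|\le Cw^{2s-1}|\eta|+L^Cp^\beta w^{2s}. \tag{5.10}$$

*The stochastic error.* Condition on blocks 0 to 2. The quantity $mpb=(mp)^{1/2}$ grows polynomially. Covering the support of $h$ by intervals of length $b$ and using (5.8), we see that $\hat n_0$ and $\hat n_1$ are very likely bounded by $C$ there.

Given block 3, inequality (5.8) on block 4 shows that $\hat U$ is within $L^Cw^s(mp)^{-1/2}$ of

$$\int h(\hat n_0o_1-\hat n_1o_0).$$

This integral is an average over block 3 of variables bounded by $Cw^sT^*$. It is therefore within $L^Cw^s(mp)^{-1/2}$ of its own mean. That mean is $U+O(L^Cw^sb)$, since $n_0$ and $n_1$ are $L^C$-Lipschitz. Hence it is very likely that, for all candidates,

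$$|\hat U(\vartheta)-U(\vartheta)|\le L^Cw^s(mp)^{-1/2}.$$

One candidate has $|\eta|\le1/m$. Comparing it with $\hat\theta_2$ in (5.10) gives

$$\operatorname{dist}(\hat\theta_2,\theta)\le L^C\big\{m^{-1}+wp^\beta+w^{1-s}(mp)^{-1/2}\big\}\le L^Cw\,(mw^{2s})^{-\beta/(2\beta+1)}.$$

The two values of $w$ in (2.3) give the two remaining exponents. ∎

### 5.4 Proof of Proposition 2.1

We have $\|G_l^{(j)}\|_\infty\le Cw_l^{s-j}$ for $j\le R$. An increment of length $v$ of the $\lfloor s\rfloor$-th derivative of $G$, or of a partial sum, is thus at most

$$C\sum_lw_l^{s-\lfloor s\rfloor}\min(1,v/w_l)\le Cv^{s-\lfloor s\rfloor}.$$

This proves the first claim.

Fix a large $l$, take $v=w_l/(R+1)$, and condition on the signs at the other levels. The functions $\Delta_v\varphi_{lk}$ are supported in disjoint intervals of length $w_l$, and have squared $L^2$ norm at least $cw_l^{2s+1}$. At least $1/(4w_l)$ of these intervals lie in $[-1/4,1/4]$.

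On each such interval, the parallelogram identity shows that at least one value of $\xi_{lk}$ makes the squared norm of $\Delta_v(g_0+G)$ at least $cw_l^{2s+1}$. By Hoeffding's inequality,

$$\mathbb P\big(\omega(g_0+G,w_l)<cw_l^s\big)\le e^{-c/w_l}.$$

These probabilities are summable, and their sum over $l\ge l_0$ is at most $0.05$ for some $l_0$. Since $\omega$ is nondecreasing, the bounds at all levels $l\ge l_0$ imply (2.1) with $\kappa_0=c2^{-(l_0+1)s}$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

### 5.5 Two lemmas for the lower bounds

From now on, $f$ is uniform and $Y\ge0$. We specify the conditional law of $Y$ by its hazard rate $\lambda(y,x)$.

Let $\zeta$ be smooth and nondecreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Given a reference function $\alpha^\circ\ge c$ and $p\in[m^{-1/\beta},1]$, put

$$\zeta_p(y,x)=\zeta\big(\alpha^\circ(x)y-\log(1/p)\big).$$

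Then $\zeta_1=1$ for $y\ge0$, and $\zeta_p$ vanishes for $0\le y<y_x=(\log(1/p)-1)_+/\alpha^\circ(x)$. Since $y_x\le CL$, any hazard with $|\lambda-\alpha^\circ|\le C/L$ satisfies

$$E\big[(1+Y)^4\mathbf 1_{Y\ge y_x}\,\big|\,X=x\big]\le CL^4p . \tag{5.11}$$

The first lemma shows that a perturbation of small Hölder norm can be cancelled everywhere except far in the tail.

**Lemma 5.3** *Let $t\in\{s-1,s\}$. Let $\alpha,\alpha^\circ\ge c$ be bounded in $\|\cdot\|_t$, with $\|\alpha-\alpha^\circ\|_\infty\le C/L$. Consider $O(L)$ pairs $(F_l,p_l)$ with $p_l\in[m^{-1/\beta},1]$ and $\|F_l\|_t\le CL^{-2R-2}p_l^\beta$. Then the hazard*

$$\lambda=\alpha-\sum_l(1-\zeta_{p_l})F_l$$

*satisfies (3.1), with $\|\log D\|_t+\sup_y\|B(y,\cdot)\|_t=O(1/L)$.*

**Proof.** The function $1-\zeta_p$ vanishes for $y>CL$. With $v=\alpha^\circ y-\log(1/p)$,

$$e^{\beta\alpha y}(1-\zeta_p)=p^{-\beta}\cdot e^{\beta v}(1-\zeta(v))\cdot e^{\beta(\alpha-\alpha^\circ)y}.$$

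By (5.1), this has norm at most $CL^{2R}p^{-\beta}$. So $\varrho=\lambda-\alpha$ satisfies $\|e^{\beta\alpha y}\varrho(y,\cdot)\|_t\le C/L$.

Let $\bar\varrho(y,\cdot)=\int_y^\infty\varrho$. Since $\int_0^\infty\|e^{-\beta\alpha v}\|_t\,dv\le C$, we also have $\|e^{\beta\alpha y}\bar\varrho(y,\cdot)\|_t\le C/L$. Now (3.1) holds with $\log D=-\bar\varrho(0,\cdot)$ and $B=e^{\beta\alpha y}(e^{\bar\varrho}-1)$. Apply (5.1) with $\Phi(v)=(e^v-1)/v$ to conclude. ∎

The second lemma shows that a perturbation is harder to detect when its sign cannot be learned. Let $H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$.

**Lemma 5.4** *Under $P_{\xi,t}$, let $Y_1,\dots,Y_N$ be independent with hazards $\lambda_i+\xi(a_i+tb_i)\in[c,C]$, for $\xi\in[-1,1]$ and $t\in[0,1]$. Suppose that*

$$|a_i|,|b_i|\le\bar a,\qquad |b_i(y)|\le\delta\mathbf 1_{y\ge y_i},\qquad E_{\xi,t}\big[(1+Y_i)^4\mathbf 1_{Y_i\ge y_i}\big]\le\pi .$$

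*Let $\bar P_t=(P_{1,t}+P_{-1,t})/2$. Then*

$$H^2(P_{\xi,0},P_{\xi,1})\le CN\pi\delta^2,\qquad H^2(\bar P_0,\bar P_1)\le CN\pi\delta^2\min(1,N\bar a^2).$$

**Proof.** The squared Hellinger distance is at most a quarter of the integral of the Fisher information over $t\in[0,1]$. We bound this information.

Fix $t$. Let $e_i=a_i+tb_i$ and $\lambda_i^\xi=\lambda_i+\xi e_i$, and let $\ell_\xi$ be the joint density. Define

$$S_{b,i}=\frac{b_i(Y_i)}{\lambda_i^\xi(Y_i)}-\int_0^{Y_i}b_i,\qquad S_b=\sum_iS_{b,i},$$

and similarly $S_{e,i}$ and $S_e$. These scores are centred under $P_{\xi,t}$, and

$$|S_{e,i}|\le C\bar a(1+Y_i),\qquad |S_{b,i}|\le C\delta(1+Y_i)\mathbf 1_{Y_i\ge y_i}.$$

The score for $t$ is $\xi S_b$, which gives the first bound. By convexity, the same bound holds for the mixtures. It remains to treat the case $N\bar a^2\le1$.

Let $\bar\ell=(\ell_1+\ell_{-1})/2$. Since $|\partial_\xi^2\log\ell_\xi|\le CN\bar a^2\le C$, we have $\ell_\xi\le C\max(\ell_1,\ell_{-1})\le C\bar\ell$. Moreover,

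$$\partial_t\bar\ell=\tfrac12\big[\ell_\xi S_b\big]_{\xi=-1}^{\xi=1}=\tfrac12\int_{-1}^1\ell_\xi V_\xi\,d\xi,\qquad V_\xi=S_eS_b-\sum_i\frac{e_ib_i}{(\lambda_i^\xi)^2}(Y_i).$$

By the Cauchy–Schwarz inequality, $\int(\partial_t\bar\ell)^2/\bar\ell\le C\sup_\xi E_{\xi,t}[V_\xi^2]$.

The off-diagonal part $\sum_{i\ne j}S_{e,i}S_{b,j}$ of $V_\xi$ has second moment at most $2E[S_e^2]E[S_b^2]\le CN^2\bar a^2\delta^2\pi$. Each of the $N$ diagonal terms is bounded by $C\bar a\delta(1+Y_i)^2\mathbf 1_{Y_i\ge y_i}$. The second moment of their sum therefore obeys the same bound. ∎

### 5.6 Proof of Theorem 3.2 ii)

*The two priors.* Scale $\varphi_0$ in (2.2) so that $\|G\|_s\le1/2$ and $\sum_l\|G_l\|_\infty\le1/2$. Take $g=1+G$. By Proposition 2.1, Assumption 1 holds with probability at least $0.95$ when $\kappa\le\kappa_0$.

Choose unit vectors with $|\theta_1-\theta_0|=\varepsilon=L^{-K}m^{-r}$. Since $r<1/2$, we have $m\varepsilon\ge1$. Put

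$$F_l(x)=G_l(\theta_1^Tx)-G_l(\theta_0^Tx).$$

The derivatives of $F_l$ of order $j\le R$ are $O(\varepsilon w_l^{s-j-1})$. Hence

$$\|F_l\|_s\le C\varepsilon/w_l,\qquad \|F_l\|_\infty\le\delta_l:=Cw_l^s\min(1,\varepsilon/w_l).$$

Define

$$\alpha^\circ(x)=1+\sum_{l:\,w_l\ge1/L}G_l(\theta_0^Tx),\qquad p_l=\min\big\{1,(L^{2R+2}\varepsilon/w_l)^{1/\beta}\big\},$$

and consider the hazards

$$\lambda^{(l)}=g(\theta_0^Tx)+\sum_{1\le j\le l}\zeta_{p_j}F_j,\qquad l=0,1,\dots,\infty .$$

The hazard $\lambda^{(0)}$ gives an exact Pareto law with direction $\theta_0$. At the other end,

$$\lambda^{(\infty)}=g(\theta_1^Tx)-\sum_l(1-\zeta_{p_l})F_l,$$

and only $O(L)$ terms of this sum are nonzero. By Lemma 5.3, $\lambda^{(\infty)}$ satisfies Assumption 3 with direction $\theta_1$.

Let $P^{(l)}$ be the law of the sample under $\lambda^{(l)}$, averaged over the signs. For fixed $m$, the hazards $\lambda^{(l)}$ converge uniformly to $\lambda^{(\infty)}$. The total variation distances therefore satisfy

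$$\mathrm{TV}(P^{(0)},P^{(\infty)})\le\sum_{l\ge1}d_l,\qquad d_l=\mathrm{TV}(P^{(l-1)},P^{(l)}).$$

*Rotating one scale.* We claim that

$$d_l^2\le CL^4\,m\,p_l\delta_l^2\min\{1,(1+mw_l)w_l^{2s}\}. \tag{5.12}$$

All the hazards used below, including the interpolations in Lemma 5.4, lie in $[1/2,3/2]$. When the signs at the levels with $w_j\ge1/L$ are held fixed, they are also within $C(\varepsilon+L^{-s})\le C/L$ of $\alpha^\circ$. So (5.11) allows $\pi=CL^4p_l$. There are three cases.

First, let $w_l\ge1/L$. Condition on the covariates and on all signs. Apply the first bound of Lemma 5.4 to the whole sample, with base hazard $\lambda^{(l-1)}$, $a_i=0$ and $b_i=\zeta_{p_l}F_l$. This proves (5.12), because the minimum there equals one.

Second, let $2\varepsilon\le w_l<1/L$. Then $\alpha^\circ$ does not depend on the signs at level $l$. Condition on the covariates and on the signs at all other levels. The sign $\xi_{lk}$ acts only on the slab

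$$\{x\in\mathbb B:\ \theta_0^Tx\text{ or }\theta_1^Tx\text{ lies in }\operatorname{supp}\varphi_{lk}\}.$$

The supports are separated by at least $2w_l/3>\varepsilon$. Hence the slabs are disjoint, and the conditional mixtures are products over slabs. In slab $k$, apply Lemma 5.4 with

$$a_i=\varphi_{lk}(\theta_0^TX_i),\qquad b_i=\zeta_{p_l}(\cdot,X_i)\big\{\varphi_{lk}(\theta_1^TX_i)-\varphi_{lk}(\theta_0^TX_i)\big\},$$

and with $\bar a=Cw_l^s$ and $\delta=\delta_l$. Each slab has probability $O(w_l)$, so the slab counts satisfy

$$\sum_kN_k\le m,\qquad E\sum_kN_k^2\le Cm(1+mw_l).$$

Since $H^2$ is subadditive over products and $\mathrm{TV}\le H$, Jensen's inequality gives (5.12).

Third, let $w_l<2\varepsilon$, so that $p_l=1$. Pass from $\lambda^{(l-1)}$ to $\lambda^{(l)}$ in two steps: remove $G_l(\theta_0^Tx)$, then add $G_l(\theta_1^Tx)$. Each step involves disjoint parallel slabs. The preceding argument applies to each, with $\bar a$ and $\delta$ of order $w_l^s$. This completes the proof of (5.12).

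*Summing over scales.* For $w=w_l\in[\varepsilon,1]$, inequality (5.12) gives

$$d_l^2\le L^C\,m\,\varepsilon^{2+1/\beta}\,w^{2s-2-1/\beta}\min\{1,mw^{2s+1}\}.$$

The right-hand side is a power of $w$ on each side of $w_*=m^{-1/(2s+1)}$. Its maximum is thus attained at $1$, $w_*$ or $\varepsilon$. Apart from the factor $L^C$, the values at these points are

$$m\varepsilon^{2+1/\beta},\qquad \varepsilon^{2+1/\beta}m^{(3+1/\beta)/(2s+1)},\qquad m^2\varepsilon^{4s+1}.$$

They correspond to the three expressions in the definition of $r$, and each is at most $L^{-2K}$. There are $O(L)$ such levels.

For $w_l<\varepsilon$, inequality (5.12) and $m\varepsilon\ge1$ give

$$d_l^2\le L^Cm^2\varepsilon^{4s+1}(w_l/\varepsilon)^{4s}.$$

Altogether $\sum_ld_l\le L^{C-K}$, which tends to zero for large $K$.

Any estimator therefore has error at least $\varepsilon/2$ with probability at least $1/2-o(1)$ under one of the two mixtures. Each prior gives mass at most $0.05$ to the complement of $\mathcal P$. The result follows. ∎

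### 5.7 Proof of Proposition 3.3

Let $\varepsilon=L^{-K}m^{-\beta/(2\beta+1)}$ and $\alpha^\circ(x)=g(\theta_0^Tx)$.

For i), take a realization $g=1+G$ that satisfies Assumption 1, and let $\alpha=\alpha^\circ+\varepsilon$. The link $g+\varepsilon$ also satisfies Assumption 1. For ii) and iii), let $\alpha(x)=g(\theta_1^Tx)$, with $|\theta_1-\theta_0|=\varepsilon$.

In all cases, $F=\alpha-\alpha^\circ$ satisfies $\|F\|_t\le C\varepsilon$, where $t=s$ in i) and ii) and $t=s-1$ in iii). Put $p=(L^{2R+2}\varepsilon)^{1/\beta}$. By Lemma 5.3, the hazard $\alpha^\circ+\zeta_pF$ is admissible and has tail index $1/\alpha$.

By (5.11) and the first bound of Lemma 5.4, the squared Hellinger distance between a sample with this hazard and a sample with hazard $\alpha^\circ$ is at most $L^Cm\varepsilon^{2+1/\beta}$. This tends to zero for large $K$, while the two targets differ by at least $c\varepsilon$. ∎

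## References

Candès, E. J. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 6:197–218.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.*, 26:434–448.

Gardes, L. and Podgorny, A. (2025). Dimension reduction for the estimation of the conditional tail index. *Scand. J. Stat.*

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.*, 38:1122–1170.

Hall, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc. B*, 44:37–42.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, 12:1079–1084.

Hambuckers, J., Heuchenne, C., and Lopez, O. (2016). A semiparametric model for Generalized Pareto regression based on a dimension reduction assumption. Preprint.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

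Nickl, R. and Szabó, B. (2016). A sharp adaptive confidence ball for self-similar functions. *Stochastic Process. Appl.*, 126:3913–3934.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.*, 25:107–125.

Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.*, 28:298–335.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56:931–954.

Wang, H. and Tsai, C.-L. (2009). Tail index regression. *J. Amer. Statist. Assoc.*, 104:1233–1240.

Yoshida, T. (2022). Single-index models for extreme value index regression. arXiv:2203.05758.
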